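# The achievable region for response time distributions in a multiclass queue

Claude

*Autonomous unpublished manuscript*

**Summary.** Conservation laws identify the mean response times which can be achieved in a multiclass queue. We show that the same laws, applied once at each order of rarity, govern the entire response time distributions. The system is a pre-emptive multiclass $M/G/1$ queue with load $\rho<1$ whose service times are new better than used in expectation (for example exponential or deterministic). We give an explicit family of distributions, and matching due date controls, which approximate the achievable region at every quantile of every class. At the upper $\epsilon$-quantile the error consists of an additive allowance, which may be taken as $\log(3/\epsilon)$ times the largest mean service time, and a factor which grows only like $\log\log\{1/(1-\rho)\}$. Neither depends on the number of classes. For delay guarantees with violation probabilities at most $(1-\rho)^2$, the region is a contrapolymatroid up to the allowance and an absolute constant factor. We also bound the value of foreseeing arrivals and show that it can amount to a factor of order $\log\log(1/\epsilon)$.

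*Keywords*: Achievable region; Conservation laws; Due date scheduling; Multiclass queuing systems; Polymatroid; Quantile

## 1. Introduction

The users of a shared service system often care about more than average delay. A contract may specify a percentile of response time, and a late response may be worthless or very costly. The controller then needs to know which combinations of response time distributions, one for each customer class, can be delivered together.

For means the answer is classical. Coffman and Mitrani (1980), Shanthikumar and Yao (1992) and Bertsimas and Niño-Mora (1996) showed that the achievable region is a polyhedron determined by work conservation, with priority rules at its extreme points. Dacre *et al.* (1999) developed this approach and pointed out that priority rules impose highly variable delays on some customers. In their reply to the discussion they identified expectations of non-linear functions as a major challenge. Ansell *et al.* (1999) took a first step with semidefinite relaxations for second moments.

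Much later work has been asymptotic. Van Mieghem (1995) treated convex delay costs in heavy traffic, and Ata and Olsen (2009) treated convex–concave costs. Stolyar and Ramanan (2001) found the optimal control for weighted exponential decay rates, and Yu and Scully (2024) optimized the constant in the asymptotic tail. At a fixed load, Li *et al.* (2025) gave an index heuristic for convex costs, and Gurushankar *et al.* (2026) found the best non-decreasing index policy in a special case. For hard deadlines and deterministically constrained input, the achievable region is known exactly (Georgiadis *et al.*, 1997). We know of no description of the achievable distributions which holds at all quantiles and whose accuracy is controlled as the load and the number of classes vary.

We give such a description for a single pre-emptive server with Poisson arrivals and service times which are new better than used in expectation. Split the classes by random labels and choose any sequence of points in the classical region for means. Add up a geometric number of these points. The resulting distributions form the achievable region, up to an additive allowance and a factor which is doubly logarithmic in $1/(1-\rho)$. The comparison is made quantile by quantile, so it needs no convexity or growth condition on costs.

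Section 2 describes the system and states the main result. Section 3 derives conservation laws for quantiles. Unlike the classical laws, these depend on the controller's ignorance of future arrivals. Section 4 constructs controls which attain the candidate performances. Section 5 treats delay guarantees, the value of foresight and parallel servers, and Section 6 lists some open questions. Throughout, $C$ and $c$ denote positive absolute constants whose values may change between appearances.

## 2. From means to distributions

### 2.1. The system

Customers of class $i\in E=\{1,\ldots,N\}$ arrive in a Poisson stream of rate $\lambda_i>0$. Their service requirements are distributed as $\xi_i>0$, with mean $s_i$. All streams and requirements are independent. We assume that

$$E(\xi_i-z\mid \xi_i>z)\leqslant s_i \tag{1}$$

whenever $z\geqslant0$ and $\Pr(\xi_i>z)>0$. This is the property of being *new better than used in expectation*. Write $\rho_i=\lambda_is_i$, $\rho=\sum_i\rho_i$ and $\sigma=1-\rho>0$, and put

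$$L=\log_2(2/\sigma).$$

The server works at unit rate and may pre-empt, share its effort or idle. A *control* may randomize. It observes arrivals and completions, but not outstanding requirements. We consider controls in the steady state, so that the customers, marked with their service histories, form a stationary marked point process with finite response times. A control is *admissible* if it is also non-anticipative: for every $t$, the input and the service up to $t$ are jointly independent of the input after $t$.

Let $T_i^u$ be the class $i$ response time under control $u$, and set

$$F_i^u(a)=\Pr(T_i^u>a),\qquad Q_i^u(\epsilon)=\inf\{a\geqslant0;\ F_i^u(a)\leqslant\epsilon\}.$$

Thus $Q_i^u(\epsilon)>a$ if and only if $F_i^u(a)>\epsilon$. The *age* of a customer is the time since its arrival. If $R_i^u(a)$ is the outstanding requirement of a class $i$ customer at age $a$, then condition (1) gives

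$$E\{R_i^u(a)\}\leqslant s_iF_i^u(a). \tag{2}$$

Fix an *allowance*, by which we mean any positive vector $h$ such that

$$\sigma h_i+\sum_{i'\in E}\rho_{i'}\min(h_i,h_{i'})\geqslant s_i,\qquad i\in E. \tag{3}$$

The simplest choice is $h_i=\max_{i'}s_{i'}$, which does not depend on the load. Another is $h_i=s_i/(1-\sum_{i':s_{i'}<s_i}\rho_{i'})$.

### 2.2. A candidate for the performance space

A *labelling* splits each class into finitely or countably many *types* by giving its customers independent random labels. Type $j$ has its own load $\rho_j>0$ and inherits $s_j$ and $h_j$ from its class. For a set $S$ of types, define

$$b(S)=\sum_{j\in S}\rho_js_j\Big/\Big(1-\sum_{j\in S}\rho_j\Big).$$

Let $P$ be the convex set of real vectors $x$, indexed by type, for which

$$x(j)\geqslant h_j\ \text{ for all } j,\qquad \sum_{j\in S}\rho_jx(j)\geqslant b(S)\ \text{ for all } S. \tag{4}$$

The inequalities on the right are the classical conservation laws for mean response times in a multiclass $M/M/1$ queue. See Section 2 of Dacre *et al.* (1999).

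A *profile* $\mathbf x$ consists of a labelling and a sequence $x_1,x_2,\ldots$ of points of $P$. Let $J_i$ be the random type of a class $i$ customer, and let $G$ be independent of it with $\Pr(G>k)=4^{-k}$, $k=0,1,\ldots$. The class $i$ performance of the profile is the distribution of

$$T_i^{\mathbf x}=x_1(J_i)+\cdots+x_G(J_i).$$

We denote its upper quantiles by $Q_i^{\mathbf x}(\epsilon)$.

For illustration, take a single class with $h=s$. With no labels and $x_n=s/\sigma$, we obtain a geometric tail on the scale $s/\sigma$, as under first come, first served. Alternatively, use label $q\geqslant1$ with probability $2^{-q}$ and take $x_n(q)=4^qs$. This satisfies conditions (4) at every load. It gives a tail of order $a^{-1/2}$, as under last come, first served near saturation. With several classes, varying $x_n$ with $n$ allows different classes to bear common and rare congestion.

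*Theorem 1* (the achievable region for distributions). For the system of Section 2.1 and any allowance $h$, the following statements hold.

(a) For every admissible control $u$ there is a profile $\mathbf x$ such that

$$Q_i^{\mathbf x}(\epsilon)\leqslant C\{Q_i^u(\epsilon)+h_i\log(3/\epsilon)\},\qquad i\in E,\quad 0<\epsilon<1.$$

(b) For every profile $\mathbf x$ there is an admissible control $v$, the *ladder control* of Section 4, under which the response time of each type $j$ is stochastically no greater than

$$2^{10}\sum_{n=1}^{G}\Big(1+\frac{\log L}{n}\Big)x_n(j). \tag{5}$$

In particular, $Q_i^v(\epsilon)\leqslant C(1+\log L)\,Q_i^{\mathbf x}(\epsilon)$ for all $i$ and $\epsilon$.

Suppose, for example, that all requirements are exponential with mean $s$. Then $Q_i^u(\epsilon)\geqslant s\log(1/\epsilon)$. Hence for each admissible $u$ there is a ladder control $v$ with

$$T_i^v\leqslant_{\rm st}C(1+\log L)(T_i^u+s),\qquad i\in E.$$

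This comparison applies to every non-decreasing cost of response time at once.

## 3. Conservation laws for quantiles

Fix a control and drop it from the notation. Give each customer label $q\geqslant1$ with probability $2^{-q}$. For the type $j=(i,q)$ define

$$D_0(j)=0,\qquad D_n(j)=Q_i(2^{4-n-q}),\quad n\geqslant1.$$

These quantities are non-decreasing in $n$.

We shall expose the system to a succession of surges in the input, each of probability $\frac12$. When the controller meets the $n$th surge it knows only that an event of probability $2^{-n}$ has occurred. This limits the delays which it can impose at that stage, and so the effects of the surges accumulate.

For later use, call a control *clairvoyant* if it may depend on all future arrival epochs and classes. It is otherwise as in Section 2.1, and so it still satisfies inequality (2).

*Lemma 1* (conservation laws for quantiles). Under an admissible control, every bounded function $k$ from types to non-negative integers satisfies

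$$\sum_{n\geqslant1}b(\{j;\ k(j)\geqslant n\})\leqslant2^{18}\sum_j\rho_j\{D_{k(j)}(j)+k(j)h_j\}. \tag{6}$$

Under a clairvoyant control, inequality (6) holds if $k$ takes only one non-zero value.

*Proof.* Consider an admissible control first. Let $m=\max_jk(j)$ and $\eta=2^{-9}$. For $1\leqslant n\leqslant m$ put

$$S_n=\{j;\ k(j)\geqslant n\},\quad y_n=1-\sum_{S_n}\rho_j,\quad V_n=\sum_{S_n}\rho_js_j,\quad H_n=\sum_{S_n}\rho_jh_j,$$

and write $b_n=b(S_n)=V_n/y_n$. Call $n$ *regular* if types with $s_j\leqslant\eta b_n$ contribute at least half of $V_n$.

*Step 1: indices which are not regular.* Condition (3) gives $s_j\leqslant y_nh_j+H_n$ for every $j$. Suppose that $n$ is not regular and that $H_n<\eta b_n/2$. Every type with $s_j>\eta b_n$ then has $h_j\geqslant s_j/(2y_n)$. It follows that $H_n\geqslant V_n/(4y_n)=b_n/4$, which is a contradiction. Hence

$$\sum_{n\text{ not regular}}b_n\leqslant2^{10}\sum_nH_n=2^{10}\sum_j\rho_jk(j)h_j. \tag{7}$$

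*Step 2: the surges.* Starting at time 0, lay down consecutive blocks of time of lengths $\tau_1,\ldots,\tau_m$. If $n$ is not regular, let $\tau_n=0$ and let $\Gamma_n$ be the sure event.

If $n$ is regular, let $E_n=\{i;\ s_i\leqslant\eta b_n\}$ and define $\tau_n$ by $\tau_n\sum_{E_n}\rho_is_i=(\eta b_n)^2$. Since $\sum_{E_n}\rho_is_i\geqslant V_n/2$, we have

$$y_n\tau_n\leqslant2\eta^2b_n. \tag{8}$$

Let $N_{in}$ count the class $i$ arrivals in block $n$, and put $X_n=\sum_{E_n}s_i(N_{in}-\lambda_i\tau_n)$. This variable has mean 0, variance $(\eta b_n)^2$ and fourth cumulant at most $(\eta b_n)^4$. By Hölder's inequality,

$$E|X_n|\geqslant E(X_n^2)^{3/2}/E(X_n^4)^{1/2}\geqslant\eta b_n/2.$$

Let $\Gamma_n$ be the event that $X_n$ lies above a median $\mu_n$, with ties randomized independently so that $\Pr(\Gamma_n)=\frac12$. Since $|\mu_n|\leqslant E|X_n-\mu_n|$, we have

$$E(X_n\mid\Gamma_n)=E|X_n-\mu_n|\geqslant\tfrac12E|X_n|\geqslant\eta b_n/4. \tag{9}$$

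The events $\Gamma_n$ are independent. Write $\tilde E$ for expectation conditional on all of them.

*Step 3: outstanding work under the conditioning.* Define

$$\phi_{in}(a)=\min\{1,\,2^{n-4}F_i(a)\}.$$

Let $I$ be a set of arrival times. For $r\in I$, let $a(r)\geqslant0$ be deterministic, with $r+a(r)$ no later than the end of block $n$. Let $W$ be the sum, over class $i$ customers arriving at times $r\in I$, of their outstanding requirements at age $a(r)$. We claim that

$$\tilde E(W)\leqslant16\rho_i\int_I\phi_{in}\{a(r)\}\,{\rm d}r. \tag{10}$$

Split $I$ according to whether $\phi_{in}\{a(r)\}$ equals 1. Where it does, bound outstanding requirements by full requirements. The conditioning at most doubles the expected input in any part of any block, so the claim holds there.

On the rest of $I$, non-anticipation shows that conditioning on $\Gamma_{n+1},\ldots,\Gamma_m$ has no further effect. The remaining conditioning is on an event of probability at least $2^{-n}$. Stationarity and inequality (2) therefore give the bound $2^n\rho_i\int F_i\{a(r)\}\,{\rm d}r$, as required.

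*Step 4: a work balance.* Let $p_{in}$ be the fraction of class $i$ which lies outside $S_n$, with $p_{i,m+1}=1$. It is non-decreasing in $n$, and $\sum_i\rho_ip_{in}=y_n-\sigma$ for $n\leqslant m$. Put

$$t_{in}=\inf\{a\geqslant0;\ \phi_{in}(a)\leqslant2p_{in}\}\in[0,\infty].$$

During block $n$, *count* the class $i$ customers who arrived after time 0 and whose age is less than $t_{in}$. Let $Y_n^-$ and $Y_n^+$ be the counted outstanding work at the start and at the end of the block. Then $Y_1^-=0$. Since $t_{i,m+1}=0$, we also put $Y_{m+1}^-=0$.

In a regular block the conditional mean input is at least $\rho\tau_n+\eta b_n/4$, by inequality (9). Service removes at most $\tau_n$. By inequality (10), customers reaching age $t_{in}$ remove a conditional mean amount of at most $32(y_n-\sigma)\tau_n$ in all. Using inequality (8), we obtain

$$\tilde E(Y_n^+-Y_n^-)\geqslant\eta b_n/4-32y_n\tau_n\geqslant2^{-12}b_n.$$

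In other blocks $Y_n^+=Y_n^-$. The difference $Y_n^+-Y_{n+1}^-$ is at most the work held at the end of block $n$ by customers with ages in $[t_{i,n+1},t_{in})$. Summing over $n$ and applying inequality (10) again gives

$$2^{-12}\sum_{n\text{ regular}}b_n\leqslant16\sum_i\rho_i\int_0^\infty\sum_{n:\,t_{i,n+1}\leqslant a<t_{in}}\phi_{in}(a)\,{\rm d}a. \tag{11}$$

*Step 5: the inner sum.* Fix $i$ and $a$, and suppose that the inner sum has a largest index $n^*$. Then $\phi_{in^*}(a)>2p_{in^*}$. For any other index $n$ in the sum,

$$\phi_{i,n+1}(a)\leqslant2p_{i,n+1}\leqslant2p_{in^*}<\phi_{in^*}(a)\leqslant1.$$

Hence $\phi_{in}(a)=2^{n-4}F_i(a)<\frac12\phi_{in^*}(a)$. Summing a geometric series bounds the inner sum by $2\phi_{in^*}(a)$.

Now $D_{n^*}(i,q)>a$ exactly when $2^{-q}<2^{n^*-4}F_i(a)$. Such labels make up a fraction at least $\phi_{in^*}(a)$ of class $i$. Removing the types outside $S_{n^*}$ leaves a fraction at least $\frac12\phi_{in^*}(a)$, and all the remaining types have $D_{k(j)}(j)>a$. Thus the inner sum is at most four times the fraction of class $i$ for which $D_{k(j)}(j)>a$.

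The right-hand side of inequality (11) is therefore at most $64\sum_j\rho_jD_{k(j)}(j)$. Together with inequality (7), this proves inequality (6).

For a clairvoyant control with $k\in\{0,m\}$, use $\phi_{im}$ in place of $\phi_{in}$ for every $n$. Inequality (10) now follows from $\Pr(\bigcap_n\Gamma_n)\geqslant2^{-m}$ alone. The thresholds $t_{i1},\ldots,t_{im}$ coincide, so only $n=m$ can contribute in step 5. The rest is unchanged. □

Linear programming duality converts these laws into a profile.

*Lemma 2.* Fix any labelling. Let $M_0(j)=0$ and $0\leqslant M_n(j)<\infty$ for $n\geqslant1$. Suppose that

$$\sum_{n\geqslant1}b(\{j;\ k(j)\geqslant n\})\leqslant\sum_j\rho_jM_{k(j)}(j)$$

for every non-negative integer-valued $k$ of finite support. Then there is a profile with

$$x_1(j)+\cdots+x_n(j)\leqslant M_n(j)+nh_j\qquad\text{for all }n\text{ and }j.$$

*Proof.* It suffices to find vectors $z_n\geqslant0$ such that $\sum_S\rho_jz_n(j)\geqslant b(S)$ for all $S$ and $z_1+\cdots+z_n\leqslant M_n$. We can then take $x_n=z_n+h$.

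First restrict attention to finitely many types and finitely many $n$. The function $b$ is increasing and supermodular, being a product of two non-negative functions with these properties. Given weights $W(j)\geqslant0$, the greedy algorithm (Edmonds, 1970) therefore supplies a vector $z\geqslant0$ which satisfies all the constraints $\sum_S\rho_jz(j)\geqslant b(S)$ and has

$$\sum_j\rho_jW(j)z(j)=\int_0^\infty b(\{j;\ W(j)>\theta\})\,{\rm d}\theta.$$

Suppose that the upper bounds $M_n$ cannot be met, and apply Farkas's lemma. Evaluating its inequality at greedy vectors gives $w_n(j)\geqslant0$ such that, with $W_n=\sum_{n'\geqslant n}w_{n'}$,

$$\sum_n\int_0^\infty b(\{j;\ W_n(j)>\theta\})\,{\rm d}\theta>\sum_j\rho_j\sum_nw_n(j)M_n(j).$$

Let $k_\theta(j)$ be the number of $n$ with $W_n(j)>\theta$. For $n\geqslant1$, the set of $\theta$ with $k_\theta(j)=n$ has length $w_n(j)$. Integrating the hypothesis for $k_\theta$ over $\theta$ contradicts the last display.

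Thus every finite collection of the constraints can be met within the compact set $\prod_{n,j}[0,M_n(j)]$. Hence all those which involve finite sets $S$ can be met together. Those for infinite $S$ follow by monotone convergence. □

*Proof of theorem 1, part (a).* Lemmas 1 and 2 give a profile with

$$T_i^{\mathbf x}\leqslant(2^{18}+1)\{D_G(J_i)+Gh_i\}.$$

The labels with $2^{-q}<z$ have total probability at most $2z$, and $E(2^G)=3$. Hence

$$\Pr\{D_G(J_i)>Q_i(\epsilon)\}\leqslant2\epsilon E(2^{G-4})=\frac{3\epsilon}8,\qquad\Pr\{G>2\log(3/\epsilon)\}\leqslant\frac\epsilon4. \tag{12}$$

The result follows. □

## 4. Ladder controls

Given a profile, write $\omega_n=2^{10}\{1+(\log L)/n\}$ and define

$$d_l(j)=\sum_{n=2^l}^{2^{l+1}-1}\omega_nx_n(j),\qquad l=0,1,\ldots.$$

The *ladder control* labels each customer on arrival and places it on rung 0. A type $j$ customer stays on rung $l$ for time $d_l(j)$. If it is still present at the end of this period, which we call its *rung $l$ due date*, it moves to rung $l+1$. The server pre-emptively serves the highest occupied rung, and within that rung it serves the earliest due date first.

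This control is non-idling and non-anticipative. It starts afresh in each busy period and so has a steady state.

Timed promotion appears in dual priority scheduling (Davis and Wellings, 1995). We use the familiar busy interval argument for due dates (Liu and Layland, 1973), combined with exponential bounds as in Andrews (2000). The feature which we exploit is that each rung receives a shifted Poisson stream and can be analysed without reference to the others.

*Lemma 3.* Let $K\geqslant32$ and $d/K\in P$. Place customers of each type on $(0,\infty)$ according to independent Poisson processes at their arrival rates. Let $A(\tau)$ be the total requirement, over all $j$, of the type $j$ customers located in $[d(j),\tau]$. If $\xi$ is an independent requirement of type $j_0$, then

$$\Pr\{\xi+A(\tau)\geqslant\tau\text{ for some }\tau\geqslant d(j_0)\}\leqslant130L\exp(-K/64).$$

*Proof.* Define

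$$\kappa(\tau)=\tau-E\{A(\tau)\}=\sigma\tau+\sum_j\rho_j\min\{d(j),\tau\},$$

which is continuous and increases strictly to infinity. Put

$$y(\tau)=1-\sum_{d(j)<\tau}\rho_j,\qquad V(\tau)=\sum_{d(j)<\tau}\rho_js_j.$$

Conditions (4) and (3) give

$$\kappa(\tau)\geqslant y(\tau)\tau+KV(\tau)/y(\tau),\qquad\kappa\{d(j)\}\geqslant\kappa(Kh_j)\geqslant Ks_j. \tag{13}$$

Condition (1) says that $f(z)=E(\xi_j-z)^+$ satisfies $f\leqslant-s_jf'$, and so $f(z)\leqslant s_j\exp(-z/s_j)$. Consequently, for $0\leqslant\theta s_j\leqslant\frac12$,

$$E\{\exp(\theta\xi_j)-1-\theta\xi_j\}=\theta^2\int_0^\infty\exp(\theta z)f(z)\,{\rm d}z\leqslant2\theta^2s_j^2. \tag{14}$$

Let $\kappa_r=2^r\kappa\{d(j_0)\}$ for $r\geqslant0$, and define $\tau_r$ by $\kappa(\tau_r)=\kappa_r$. Write $y_r=y(\tau_r)$ and $V_r=V(\tau_r)$. Inequalities (13) and (14) imply that

$$\Pr(\xi\geqslant\kappa_0/2)\leqslant2\exp(-K/4).$$

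If $\xi<\kappa_0/2$, the event in the lemma requires the martingale $X(\tau)=A(\tau)-E\{A(\tau)\}$ to reach $\kappa_r/4$ by time $\tau_r$ for some $r\geqslant1$.

Put $g_r=4K\tau_rV_r/\kappa_r^2$, which is at most 1 by inequalities (13), and take $\theta=K/(4\kappa_r)$. Every type contributing to $A(\tau_r)$ has $\theta s_j\leqslant\frac14$. Hence

$$\log E[\exp\{\theta X(\tau_r)\}]\leqslant2\theta^2\tau_rV_r=Kg_r/32.$$

Doob's inequality for the non-negative submartingale $\exp(\theta X)-1-\theta X$ now gives

$$\Pr\Big\{\sup_{\tau\leqslant\tau_r}X(\tau)\geqslant\frac{\kappa_r}4\Big\}\leqslant\frac{\exp(Kg_r/32)-1}{\exp(K/16)-1-K/16}\leqslant\frac{Kg_r}{16}\exp\Big(-\frac K{32}\Big). \tag{15}$$

It remains to sum the $g_r$. By inequalities (13), $g_r\leqslant4KV_r/(y_r\kappa_r)$. Group the indices $r$ according to the interval $(2^{-m-1},2^{-m}]$ which contains $y_r$. Since $y_r$ is non-increasing and at least $\sigma$, there are at most $L$ groups, and each consists of consecutive indices.

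Consider a group with first index $r_0$. The types already counted in $V_{r_0}$ contribute at most

$$\sum_{r\geqslant r_0}\frac{8KV_{r_0}}{y_{r_0}\kappa_r}\leqslant8\sum_{r\geqslant r_0}\frac{\kappa_{r_0}}{\kappa_r}=16.$$

The types which enter later in the group have total load at most $2^{-m-1}$. For each of them, $\sum_{r:\,\tau_r>d(j)}Ks_j/\kappa_r\leqslant2$, and so together they contribute at most 8. Therefore $\sum_rg_r\leqslant24L$.

Summing inequality (15) bounds the required probability by

$$2\exp(-K/4)+2KL\exp(-K/32)\leqslant130L\exp(-K/64).\qquad□$$

*Proof of theorem 1, part (b).* Suppose that a tagged type $j_0$ customer is still present at its rung $l$ due date $t$. At a time before $t$, call a customer *urgent* if it is present, has reached rung $l$ or higher and has rung $l$ due date at most $t$. Urgent customers take precedence over all others.

Let $(t-\tau,t)$ be the longest interval ending at $t$ throughout which an urgent customer is present. Then $\tau\geqslant d_l(j_0)$. During this interval the server works only on customers who reached rung $l$ at or after $t-\tau$ and whose due dates are at most $t$. Their total requirement must therefore exceed $\tau$.

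Give every customer a nominal time of entry to rung $l$, whether or not it has left by then. For each type these times are a fixed translate of the arrival times. Seen from the tagged customer, the other nominal entries therefore form independent Poisson streams. Measuring time backwards from $t$, we obtain the event of lemma 3 with $d=d_l$.

By the convexity of $P$, we have $d_l/K\in P$, where

$$K=\sum_{n=2^l}^{2^{l+1}-1}\omega_n\geqslant2^{10}\big(2^l+\tfrac12\log L\big).$$

If $l^*$ is the rung on which the tagged customer finishes, lemma 3 yields

$$\Pr(l^*>l)\leqslant130\exp(-16\cdot2^l)\leqslant4^{-2^{l+2}}.$$

It follows that $2^{l^*+1}-1\leqslant_{\rm st}G$. The response time is at most

$$d_0(j_0)+\cdots+d_{l^*}(j_0)=\sum_{n=1}^{2^{l^*+1}-1}\omega_nx_n(j_0),$$

which proves bound (5). □

## 5. Delay guarantees, foresight and parallel servers

### 5.1. Delay guarantees

Suppose that each class is to be promised $\Pr(T_i>d_i)\leqslant\epsilon_i$. For given $\epsilon_i$, which vectors $d$ can be offered? Use the classes as types, put $k_i=\lceil\log_4(1/\epsilon_i)\rceil$ and define

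$$Z(S)=\sum_{n\geqslant1}b(\{i\in S;\ k_i\geqslant n\}),\qquad S\subseteq E.$$

This is the minimal holding cost rate in the $M/M/1$ system which serves only the classes in $S$, with cost rates $k_is_i$. It is the supermodular optimal cost function studied in Section 4 of Dacre *et al.* (1999). Here it appears as the base function of the contrapolymatroid

$$\mathcal D=\Big\{d\geqslant0;\ \sum_{i\in S}\rho_id_i\geqslant Z(S),\ S\subseteq E\Big\}.$$

*Theorem 2* (the achievable region for delay guarantees). Suppose that $0<\epsilon_i\leqslant\sigma^2$ for all $i$.

(a) If an admissible control has $\Pr(T_i>d_i)\leqslant\epsilon_i$ for all $i$, then the vector with entries $C(d_i+k_ih_i)$ lies in $\mathcal D$.

(b) If $d\in\mathcal D$, then some ladder control has $\Pr\{T_i>C(d_i+k_ih_i)\}\leqslant\epsilon_i$ for all $i$.

*Proof.* For part (a), let $q_0\geqslant1$ be the least integer with $2^{-q_0}\leqslant\sigma$. Apply lemma 1 with $k(i,q)=k_i$ for $i\in S$ and $q\leqslant q_0$, and with $k=0$ otherwise.

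Discarding the labels above $q_0$ at most halves the numerator of $b$ and at most doubles its denominator. For the retained labels,

$$2^{4-k_i-q}\geqslant4\sigma\sqrt{\epsilon_i}\geqslant\epsilon_i,$$

and so $D_{k_i}(i,q)\leqslant d_i$. Hence $Z(S)\leqslant2^{20}\sum_S\rho_i(d_i+k_ih_i)$.

For part (b), use no labels. Put $M_n(i)=d_i$ for $1\leqslant n\leqslant k_i$, and $M_n(i)=nb(E)/\rho_i$ for $n>k_i$. To check the hypothesis of lemma 2, take any $k$. Let $n_0$ be the largest $k(i)$ among classes with $k(i)>k_i$, or 0 if there are none. The terms with $n\leqslant n_0$ total at most $n_0b(E)$, and are covered by a class which attains $n_0$. The other terms total at most $Z(S)\leqslant\sum_S\rho_id_i$, where $S=\{i;\ 1\leqslant k(i)\leqslant k_i\}$.

Lemma 2 thus gives a profile with $\sum_{n\leqslant k_i}x_n(i)\leqslant d_i+k_ih_i$. Let $m=\min_ik_i$ and replace each of $x_1,\ldots,x_m$ by their average. This preserves both membership of $P$ and the sums just bounded. Since $L\leqslant1+m$,

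$$\sum_{n\leqslant k_i}\frac{\log L}nx_n(i)\leqslant\frac{(1+\log m)\log(1+m)}m\sum_{n\leqslant k_i}x_n(i)\leqslant2(d_i+k_ih_i).$$

The result follows from bound (5), because $\Pr(G>k_i)\leqslant\epsilon_i$. □

### 5.2. The value of foresight

The classical laws hold whether or not the controller can foresee arrivals. Spencer *et al.* (2014) showed that foresight can be valuable in admission control. We now measure its value for quantiles in scheduling. Write

$$\Lambda(\epsilon)=1+\log L+\log\log(3/\epsilon).$$

*Theorem 3* (the value of foreseeing arrivals).

(a) For every clairvoyant control $u$ there is a ladder control $v$ such that

$$Q_i^v(\epsilon)\leqslant C\Lambda(\epsilon)\{Q_i^u(\epsilon)+h_i\log(3/\epsilon)\},\qquad i\in E,\quad0<\epsilon<1.$$

(b) For every sufficiently large $N$ there is a system with $N$ classes and unit requirements, and a clairvoyant control $u$, with the following property. For each admissible $v$ there are $i$ and $\epsilon$ such that $\log\log(3/\epsilon)\geqslant cN$ and

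$$Q_i^v(\epsilon)\geqslant c\Lambda(\epsilon)\{Q_i^u(\epsilon)+\log(3/\epsilon)\}.$$

*Proof.* For part (a), the last assertion of lemma 1 shows that $x_n=2^{18}(D_n+nh)/n$ belongs to $P$. For this profile, expression (5) is at most

$$C(1+\log G+\log L)\{D_G(j)+Gh_j\}.$$

Now apply inequalities (12).

For part (b), take $h_i=1$ and

$$\rho_i=2^{i-N-1},\qquad k_i=2^{N+i},\qquad\epsilon_i=4^{-k_i},\qquad\Delta=4^{N+2}+1.$$

Then $\sigma=2^{-N}$ and $\epsilon_i\leqslant\sigma^2$, and the classes $i,\ldots,N$ have total load $1-\rho_i$. Let $W_i$ be the workload of a queue fed by these classes alone, with $W_{N+1}=0$.

The busy periods of the full system are determined by the arrival epochs. In each of them, control $u$ finds the least $i$ for which $W_i\leqslant\Delta$ throughout. It serves the classes $i,\ldots,N$ in order of arrival, with pre-emptive priority over the rest, and it never idles. A class $i$ customer therefore finishes within time $\Delta$ unless $W_i$ exceeds $\Delta$ during its busy period. Denote this event, for a typical busy period, by $B_i$.

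For a stationary $M/D/1$ workload with arrival rate $\lambda$ and unit requirements, Kingman's (1964) bound gives $\Pr(W>z)\leqslant\exp(-\gamma z)$ whenever $\gamma>0$ and $\lambda\{\exp(\gamma)-1\}\leqslant\gamma$. For $W_i$ we may take $\gamma=\rho_i$.

The number $\nu$ of customers in a busy period has the Borel distribution, with $E(\nu)=\sigma^{-1}$ and $E(\nu^2)=\sigma^{-3}$. Counting the arrivals which find $W_i>\Delta-1$, we obtain

$$\Pr(B_i)\leqslant\sigma^{-1}\exp\{-\rho_i(\Delta-1)\}=\sigma^{-1}\exp(-8k_i).$$

A busy period contains on average $\rho_i/(\rho\sigma)\geqslant1$ class $i$ customers. By the Cauchy–Schwarz inequality,

$$\Pr(T_i^u>\Delta)\leqslant E(\nu\mathbf 1_{B_i})\leqslant4^N\exp(-4k_i)\leqslant\epsilon_i.$$

Hence $Q_i^u(\epsilon_i)+\log(3/\epsilon_i)\leqslant C4^N$ for every $i$.

In contrast, $b(\{i,\ldots,N\})\geqslant2^{N-i}$, and this set occurs at least $k_i/2$ times in the sum defining $Z(E)$. Thus $Z(E)\geqslant N4^N/2$. Since $k_i\leqslant4^N$, theorem 2, part (a), shows that every admissible $v$ has $Q_i^v(\epsilon_i)\geqslant cN4^N$ for some $i$, once $N$ is large. Both $\Lambda(\epsilon_i)$ and $\log\log(3/\epsilon_i)$ are of exact order $N$, which completes the proof. □

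Consequently, constraints which are also valid for clairvoyant controls cannot describe the admissible region to within a constant factor, even with the allowance.

### 5.3. Parallel servers

*Corollary 1.* Replace the server by $M$ servers of rate $1/M$, with each customer using at most one at a time. Suppose that the requirements satisfy condition (1) and are bounded by $\bar s$. Then theorems 1 and 2 hold with $h_i=M\bar s$, where a ladder control serves the $M$ customers of highest precedence.

*Proof.* A single server can imitate the $M$ servers by sharing its effort, so lemma 1 applies. Under a ladder control the workload exceeds that of the single-server system by at most $M\bar s$. The system therefore regenerates and has a steady state.

In the proof of theorem 1, part (b), start the interval at the tagged customer's entry to rung $l$. Extend it backwards for as long as at least $M$ urgent customers are present. All servers then work on urgent customers, except possibly during the time, less than $M\bar s$, for which the tagged customer is in service. Fewer than $M$ urgent customers are carried into the interval.

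Hence $2M\bar s+A(\tau)\geqslant\tau$ for some $\tau\geqslant d_l(j_0)$. Since $\kappa_0\geqslant KM\bar s$, the proof of lemma 3 applies with the constant $2M\bar s<\kappa_0/2$ in place of $\xi$. □

## 6. Comments and plans for future work

The results describe the shape of the achievable region, but the constants are far too large for numerical design. We have made no attempt to optimize them. Three further questions stand out.

The factor $1+\log L$ in theorem 1 comes from a union bound over time scales in lemma 3. It is absent from theorem 2, and we do not know whether it is needed in general. Removing it would seem to require a control in which congestion on one time scale disturbs only the customers who are needed to absorb it.

The allowance matters when a lightly loaded class has very long service times, since a single customer can then cause an entire episode of congestion. Describing the region below the allowance, or for heavy-tailed requirements, will call for laws which account for such customers individually.

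Finally, we have treated response times in a system without feed-back. Queue length distributions and Klimov networks are natural next cases. The surge argument of lemma 1 uses little beyond a work balance and independent increments in the input, and it may be useful there also.
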